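# Convergence and Failure of the ADMM in Concave Pairwise-Fusion Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Subgroups in longitudinal data are often found by applying the minimax concave penalty (MCP) to pairwise differences of coefficient vectors, and running the alternating direction method of multipliers (ADMM) with a fixed step parameter θ. Standard nonconvex theory does not apply, because the difference matrix is not surjective. We prove a global convergence theorem that needs no rank condition. Suppose that the loss is smooth, the penalty is separable and weakly convex, and the objective has a finite infimum. Once θ exceeds an explicit threshold, the residuals are square summable from every start. Convergence is linear for quadratic losses and piecewise linear-quadratic penalties. The threshold is governed by the Stewart–Todd condition number χ. Its leading constant is optimal as χ grows, when the curvature of the loss is negligible relative to θ. For the Euclidean-norm MCP used to cluster spline coefficients, no threshold works for all responses. For every θγ ≥ 2, where γ is the concavity parameter, we give a three-subject design and an open set of responses with the following property. The objective has exactly one stationary point, yet the ADMM fails to converge from almost every start in an open set containing the standard starts.

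**Key words and phrases:** ADMM, condition number, longitudinal data, minimax concave penalty, subgroup analysis.

## 1. Introduction

Pairwise fusion turns clustering into penalized regression, so that the number of subgroups need not be specified. Ma and Huang (2017) combined it with concave penalties for subject-specific intercepts. Zhu and Qu (2018) applied it to spline coefficients, and Lv et al. (2020) treated multiple outcomes, random effects and unbalanced visits. In each case, the reported clusters are the output of an ADMM. Lv et al. (2020) require θγ > 1, which makes each subproblem convex, and use θ = 1 and γ = 3. Ma and Huang (2017) assert that the primal and dual residuals of their algorithm tend to zero.

Global convergence results for the nonconvex ADMM usually bound the change in the multiplier by the change in the gradient of the loss (Li and Pong (2015); Wang, Yin and Zeng (2019); Themelis and Patrinos (2020)). However, this requires a surjectivity or range condition, which fails for the pairwise differences of three or more subjects. Other analyses require convexity of the whole objective (Möllenhoff et al. (2015)), restricted strong convexity (Barber and Sidky (2024)), or a start near a solution (Xie, Yang and Li (2026)). The last of these also exhibits a two-cycle.

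Another approach is to change the algorithm. Wu et al. (2016) solve a sequence of convex problems. Zhang and Luo (2020) add a slowly moving proximal center, and use an error bound for polyhedral constraints. These results leave open the behavior of the iteration that is actually run.

The aim of this paper is to determine when a fixed θ guarantees convergence of that iteration. There are three findings.

1. For a smooth loss and a separable weakly convex penalty, the rank condition can be replaced by an explicit lower bound on θ (Theorem 1). The result holds for every constraint matrix, and includes nonconvex quadratic programs with a finite optimal value. To our knowledge, it is the first global result of this generality for the unmodified ADMM.
2. The dependence of this bound on the matrix is asymptotically exact (Theorem 2). For weighted scalar MCP fusion of n subjects with loss curvature O(n/γ), the worst-case requirement on θγ is of order n³.
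3. For the Euclidean-norm MCP, increasing θ never removes all bad data sets, even with three subjects and bounded loss curvature (Theorem 3). A polyhedral norm restores a guarantee that is uniform in the responses (Corollary 1).

Sections 2 and 3 describe the problem and the algorithm. Section 4 states the results. Section 5 gives a counterexample at θ = 1 and γ = 3 that can be checked by hand, and Section 6 concludes. The proofs are in the Supplementary Material that follows.

## 2. Model Framework

### 2.1. The pairwise-fusion objective

Let $\beta_i\in\mathbb R^p$ collect the spline coefficients of subject $i$ over all outcomes, and let $y_i$ be their subject-wise estimate. After the random effects are profiled out, the criterion of Lv et al. (2020) has the form

$$
\tfrac12(\beta-y)^TH(\beta-y)+\sum_{i<j}\rho(\|\beta_i-\beta_j\|;\lambda_{ij}),\qquad
\rho(t;\lambda)=\int_0^t(\lambda-s/\gamma)_+\,ds, \tag{2.1}
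$$

up to a constant. Here $\rho$ is the MCP of Zhang (2010), and $\|\cdot\|$ is the Euclidean norm. In their setting, $H=\mathrm{diag}(H_1,\dots,H_n)$ and $\lambda_{ij}=\lambda$. We also allow weights $\lambda_{ij}\ge0$, as in Chi and Lange (2015).

Write $D\beta=(\beta_i-\beta_j)_{i<j}$. We assume that $H$ is positive semidefinite and $H+D^TD$ is positive definite.

### 2.2. A general formulation

Let $V\ne\{0\}$ be a subspace of $\mathbb R^m$, with orthogonal projection $\Pi$, and put $\Pi^\perp=I-\Pi$. Consider

$$
\min_{x\in V}F(x),\qquad F=f+g. \tag{2.2}
$$

For (2.1), $V$ is the range of $D$, $g$ is the penalty, and $f(x)$ is the smallest loss subject to $D\beta=x$. Then $f$ is a convex quadratic with curvature at most $\|H\|/n$.

When $g+\omega\|\cdot\|^2/2$ is convex, $\partial g(u)$ denotes its subdifferential at $u$ minus $\omega u$. A point $u\in V$ is *stationary*, with multiplier $v$, if $v\in\partial g(u)$ and $\nabla f(u)+\Pi v=0$. A function is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two.

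## 3. Methodology

### 3.1. The ADMM procedure

From any $(u^0,v^0)$, the algorithm iterates

$$
\begin{aligned}
x^{k+1}&=\arg\min_{x\in V}\ f(x)+\langle v^k,x\rangle+\tfrac\theta2\|x-u^k\|^2,\\
u^{k+1}&=\arg\min_u\ g(u)-\langle v^k,u\rangle+\tfrac\theta2\|x^{k+1}-u\|^2,\\
v^{k+1}&=v^k+\theta(x^{k+1}-u^{k+1}).
\end{aligned}\tag{3.1}
$$

The *residuals* are $x^k-u^k$ and $u^k-u^{k-1}$. They tend to zero if and only if the usual pair $x^k-u^k$ and $\Pi(u^k-u^{k-1})$ does, because $\Pi^\perp x^k=0$. The *standard starts* for (2.1) are $(0,0)$, used by Lv et al. (2020), and $(Dy,0)$.

Lv et al. (2020) update the random effects in a separate step. Their iteration reduces to (3.1) in the following case. Take piecewise constant splines, working independence, no roughness penalty, and equally many visits in each interval for a given subject. On coefficient vectors whose entries sum to zero, $H_i$ acts as $h_iI$, where $h_i$ is the number of visits per interval divided by the working variance. If the data and the start lie in this subspace, every random-effect update returns zero. Theorem 3 and the example in Section 5 therefore apply to their algorithm on this subspace.

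### 3.2. A condition number for choosing θ

Let the columns of $O$ be an orthonormal basis of $V$. Call a set $\mathcal I$ of rows a *basis* if the submatrix $O_{\mathcal I}$ is square and invertible. Define

$$
\chi(V)=\max_{\mathcal I\text{ a basis}}\|O_{\mathcal I}^{-1}\|\ \ge 1 .
$$

This is the condition number of Stewart (1989) and Todd (1990). It equals one in the surjective case $V=\mathbb R^m$.

For pairwise differences, a basis consists of one spanning tree for each of the $p$ coordinates. A tree whose Laplacian has second eigenvalue $a$ contributes $n/a$ to the squared norm. The path minimizes $a$ (Fiedler (1973)). Thus, for every $p$,

$$
\chi(V)^2=\chi_n^2:=\frac{n}{4\sin^2\{\pi/(2n)\}}\sim\frac{n^3}{\pi^2}. \tag{3.2}
$$

## 4. Convergence Properties

We use the following conditions, where $\alpha,\omega\ge0$ and $L>0$.

**A1.** The function $f+\alpha\|\cdot\|^2/2$ is convex on $V$, with an $L$-Lipschitz gradient.

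**A2.** The function $g:\mathbb R^m\to(-\infty,\infty]$ is lower semicontinuous, and $g+\omega\|\cdot\|^2/2$ is convex.

**A3.** The infimum of $F$ over $V$ is finite.

We do not assume coercivity or bounded iterates. The function $g$ is *separable* if $g(u)=\sum_{l=1}^m g_l(u_l)$.

**Lemma 1.** *Let $G$ be proper, lower semicontinuous and strongly convex. For $\sigma\in V$ and $q\in\Pi^\perp\mathrm{dom}\,G$, let $U(\sigma,q)$ minimize $G(u)-\langle\sigma,u\rangle$ subject to $\Pi^\perp u=q$. If $G$ is separable, then*

$$
\|U(\sigma,q)-U(\sigma,q')\|\le\chi\|q-q'\| \tag{4.1}
$$

*with $\chi=\chi(V)$. If $G$ is PLQ, then (4.1) holds with a finite $\chi\ge1$ that depends only on $G$ and $V$.*

**Theorem 1.** *Assume A1–A3. Suppose that $g$ is separable and*

$$
\theta>\Big(1+\frac L\theta\Big)\{\chi(V)+11\}^2(\alpha+\omega). \tag{4.2}
$$

*Then the following hold from every start.*

*(a) The residuals are square summable, and every limit point of $(u^k,v^k)$ is a stationary point together with its multiplier.*

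*(b) If $f$ is quadratic and $g$ is PLQ, then $(x^k,u^k,v^k)$ converges at a geometric rate.*

*If $g$ is PLQ but not separable, (a) and (b) hold for all $\theta>\theta_0$, where $\theta_0$ depends only on $V$, $g$, $\alpha$ and $L$.*

**Remark 1.** The proof combines three inequalities. The first is a weakly convex version of the residual monotonicity of He and Yuan (2015). It forces any lasting oscillation to have frequency at most about $\{(\alpha+\omega)/\theta\}^{1/2}$. The second is the usual augmented Lagrangian inequality, which shows that such an oscillation must involve the multiplier. The third, derived from Lemma 1, is the new ingredient. It shows that the multiplier cannot sustain a frequency below about $1/\chi$. The use of a sensitivity bound in place of surjectivity is related to the dual error bound of Zhang and Luo (2020).

**Corollary 1.** *Consider the loss in (2.1). In each case below, the ADMM converges geometrically to a stationary point, for every $y$ and every start.*

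*(a) The MCP is applied to each coordinate of $\beta_i-\beta_j$, with arbitrary nonnegative weights, and*

$$
\theta\gamma>\{1+\|H\|/(n\theta)\}(\chi_n+11)^2 .
$$

*This includes (2.1) itself when $p=1$.*

*(b) The norm in the penalty of (2.1) is replaced by the $\ell_1$ or $\ell_\infty$ norm, $\lambda_{ij}=\lambda$, and $\theta$ exceeds a constant that depends only on $n$, $p$, $\gamma$ and $\|H\|$.*

The next theorem shows that the size of the threshold is not an artifact of the proof.

**Theorem 2.** *(a) Let $\chi(V)^2>5/4$ and $0<\theta\le\chi(V)^2\omega$. There is a separable PLQ function $g$ such that A1–A3 hold with $f=0$, and the residuals do not tend to zero from some start.*

*(b) Let $p=1$, $\lambda>0$, $2\le n_1<n$, and*

$$
2\le\theta\gamma\le\frac{n-n_1}{4\sin^2\{\pi/(2n_1)\}}.
$$

*There are weights $\lambda_{ij}\in\{0,\lambda\}$, a matrix $H=hI$ with $0<h\le2n/\gamma$, data $y$, and a start for which the residuals for (2.1) do not tend to zero. If $n_1=2$, all the weights equal $\lambda$.*

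**Remark 2.** When $f=0$ and $\chi^2>5/4$, the critical value of $\theta/\omega$ lies between $\chi^2$ and $(\chi+11)^2$. For weighted scalar MCP fusion with $\|H\|\le2n/\gamma$, take $n_1\approx2n/3$. The critical value of $\theta\gamma$ then lies between $\{4/27+o(1)\}n^3/\pi^2$ and $\{1+o(1)\}n^3/\pi^2$. For equal weights and $n\ge6$, our lower bound is $(n-2)/2$. Thus no fixed value of $\theta\gamma\ge2$ is valid for all sample sizes.

We now return to the Euclidean norm.

**Theorem 3.** *Let $n=3$, $p\ge2$, $\lambda_{ij}=\lambda>0$ and $\theta\gamma\ge2$. Put*

$$
H_1=H_3=(100c/\gamma)I_p,\qquad H_2=(c/\gamma)I_p .
$$

*For all but finitely many $c\in[1,2]$, there is a nonempty open set of data $y$ with the following properties.*

*(a) The objective (2.1) has exactly one stationary point. This point is the global minimizer, and the Hessian there is positive definite.*

*(b) There is an open set of starts, containing both standard starts, such that the residuals do not tend to zero from Lebesgue-almost every start in it.*

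**Remark 3.** The failure cannot be attributed to spurious local minima, or to a loss whose curvature grows with θ. At the minimizer, the three coefficient vectors form a small, nearly flat triangle. One direction is stabilized only by the large tangential curvature of the norm near zero. The proximal step damps this curvature and retains the concavity of the MCP, so the minimizer is unstable for the iteration. The bad data set depends on θ, and we give no lower bound on the size of the oscillation.

## 5. An Explicit Example

Take $p=1$, $n=12$, $\theta=\lambda=1$ and $\gamma=3$. Subjects 1 and 2 have $H_i=2$ and responses $\varepsilon$ and $-\varepsilon$. The other ten have $H_i=h$. Five of them have response $9/4+1/(2h)$, and five have its negative. We consider $h=2$ with start $(Dy,0)$, and $h=200$ with start $(0,0)$.

Put $z=u+v$. The $u$-step is odd in $z$ and gives

$$
(u-v,\ v)=\begin{cases}(-z,\ z),&|z|\le1,\\ (2z-3,\ (3-z)/2),&1\le z\le3,\\ (z,\ 0),&z\ge3.\end{cases}
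$$

By symmetry, the fitted values are $\pm b$ for subjects 1 and 2, and $\pm(9/4+a)$ for the others. Write $z_{12}=2(\varepsilon+r)$. Write $|z_{ij}|=5/2+\xi\pm d$ for pairs joining subject 1 or 2 to the other ten.

Suppose that $|z_{12}|<1$, that these joining pairs have $|z_{ij}|\in(1,3)$, and that pairs between the two large groups have $|z_{ij}|>3$. As long as this holds, (3.1) reads

$$
a^+=\frac{10a+4\xi}{h+12},\quad \xi^+=a^+-\frac\xi2,\qquad
b^+=\frac{10d-r}{7},\quad
\begin{pmatrix}r^+\\ d^+\end{pmatrix}=\frac1{14}\begin{pmatrix}12&20\\-2&13\end{pmatrix}\begin{pmatrix}r\\ d\end{pmatrix}.
$$

After one iteration, $(a,\xi,r,d)$ equals $(1/4,0,0,\varepsilon)$ in the first case and $(-1/8,-3/8,-6\varepsilon/7,\varepsilon/7)$ in the second. The quantity $\max(|a|,|\xi|)$ never increases. The matrix has determinant one and trace $25/14<2$, so $(r,d)$ rotates on an ellipse of size proportional to $|\varepsilon|$.

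For all small $\varepsilon\ne0$, the three conditions therefore hold forever. The primal residual $2b^+=2(r^+-r)$ does not tend to zero.

The second case uses the parameters and the start of Lv et al. (2020). Dividing the first objective by two gives the model of Ma and Huang (2017) without covariates, with $\theta=\lambda=1/2$ and $\gamma=6$. Hence the residuals of their algorithm need not vanish when θγ > 1.

## 6. Conclusion

For separable weakly convex penalties, the ADMM does not need a surjective constraint matrix. It needs a step parameter matched to $\chi^2$. For Euclidean-norm MCP fusion, no sufficiently large step parameter gives a guarantee for all responses. Such a guarantee is available if one uses a polyhedral norm.

These results concern computation. They do not contradict statistical theory for minimizers of (2.1), and Theorem 1 gives stationarity rather than global optimality. We have not determined the exact order of the threshold for scalar fusion with equal weights, which lies between $n$ and $n^3$.

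## Supplementary Material

### S1. Proof of Lemma 1

Let $G$ be separable. Write $U$ and $U'$ for the two minimizers, and put $d=U-U'$. Let $\mathcal K$ be the cone of vectors $x$ with $x_ld_l\ge0$ for all $l$, and $x_l=0$ whenever $d_l=0$. We use the exchange argument of separable convex programming; see Hochbaum and Shanthikumar (1990).

Suppose that $0\ne x\in\mathcal K\cap V$. The points $U-\epsilon x$ and $U'+\epsilon x$ are feasible for the respective problems. For small $\epsilon>0$, their $l$th coordinates lie between $U_l$ and $U_l'$ and have the same sum. By convexity, the sum of the two objectives does not increase. This contradicts uniqueness of the minimizers.

Thus $(d+V)\cap\mathcal K$ is a bounded polyhedron containing $d$. At a vertex, no nonzero element of $V$ vanishes on all the zero coordinates, so these coordinates contain a basis $\mathcal I$. The vertex is then $(I-T)(q-q')$, where $Tx=OO_{\mathcal I}^{-1}x_{\mathcal I}$ is a projection onto $V$. A projection other than $0$ and $I$ satisfies $\|I-T\|=\|T\|$, and $\|T\|\le\chi(V)$. Every vertex therefore has norm at most $\chi(V)\|q-q'\|$, and so does $d$.

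If $G$ is PLQ, the graph of $\partial G$ is a finite union of polyhedra, and the subdifferential sum rule needs no qualification (Rockafellar and Wets (1998)). The graph of the single-valued map $U$ is therefore a finite union of polyhedra. Hence $U$ is piecewise affine on a convex domain, and is Lipschitz. ∎

### S2. Proof of Theorem 1

Increase $\omega$ slightly, preserving (4.2), so that $G=g+\omega\|\cdot\|^2/2$ is strongly convex. In the nonseparable case, fix such an $\omega$, take $\chi$ from Lemma 1, and define $\theta_0$ by (4.2) with this $\chi$.

Dividing $f,g,v,\alpha,\omega,L$ by $\theta$ reduces the problem to $\theta=1$ and does not affect (4.1). Put $\nu=\alpha+\omega$ and $\delta^2=(1+L)\nu$. Then

$$
\chi\delta<1-11\delta,\qquad \delta<1/12 .
$$

**Notation.** For $k\ge1$, let $(x_k,u_k,v_k)=(x^{k+1},u^k,v^k)$, and define

$$
\eta_k=\nabla f(x_k),\quad e_k=u_k-x_k,\quad s_k=\Pi e_k,\quad q_k=\Pi^\perp u_k,\quad z_k=u_k+v_k .
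$$

The optimality conditions give $v_k\in\partial g(u_k)$, $s_k=\eta_k+\Pi v_k$ and $z_{k+1}=z_k-e_k$. With $\Delta$ denoting the backward difference, it follows that

$$
\Delta u_k=(\Delta\eta_k-s_k)+\Delta q_k,\qquad \Delta v_k=(\Delta s_k-\Delta\eta_k)-q_k. \tag{S1}
$$

The terms in parentheses are the components in $V$.

Let $\Phi(\sigma,q)$ be the minimum value in Lemma 1. Since $\nabla_\sigma\Phi=-\Pi U$, (4.1) gives

$$
|\Phi(\sigma,q)-\Phi(\sigma,q')-\Phi(\sigma',q)+\Phi(\sigma',q')|\le\chi\|\sigma-\sigma'\|\,\|q-q'\|. \tag{S2}
$$

Put $w_k=v_k+\omega u_k\in\partial G(u_k)$, $\sigma_k=\Pi w_k$ and $t_k=\Pi^\perp w_k$. Then $u_k=U(\sigma_k,q_k)$, and $t_k$ is a subgradient of $\Phi(\sigma_k,\cdot)$ at $q_k$. Let $U_k=U(\sigma_k,0)$, which exists by A3, and define

$$
\begin{aligned}
B_k&=\Phi(\sigma_k,0)-\Phi(\sigma_k,q_k)+\langle t_k,q_k\rangle
=G(U_k)-G(u_k)-\langle w_k,U_k-u_k\rangle\ge0,\\
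\mathcal L_k&=f(x_k)+g(u_k)-\langle v_k,e_k\rangle+\tfrac12\|e_k\|^2 .
\end{aligned}
$$

Fix $1\le j<K$, and write $[a]^2=\sum_{j<k\le K}\|a_k\|^2$. Set

$$
X=[\Delta s],\quad Y=[\Delta q],\quad W=[\Delta\eta+\alpha\Delta x],\quad N=\max([\Delta u],[\Delta x]),
$$

$$
S^2=\|s_j\|^2+[s]^2,\qquad Z^2=[q]^2+B_K,\qquad E=\tfrac12\|e_K\|^2,
$$

$$
\Gamma=\|e_j\|^2+B_j+\{\mathcal L_j-\mathcal L_K-B_K-(2\chi+L\chi^2)E\}_+ .
$$

By (S1) and the identity $\Delta u-\Delta x=\Delta e$,

$$
\big|[\Delta u]-[\Delta x]\big|\le(X^2+Y^2)^{1/2},\qquad S\le(1+\alpha)N+W+\Gamma^{1/2}. \tag{S3}
$$

**Step 1: the residual changes slowly.** By (S1),

$$
\langle\Delta u,\Delta v\rangle+\langle\Delta x,\Delta\eta\rangle=-\langle e,\Delta e\rangle=-\tfrac12\Delta\|e\|^2-\tfrac12\|\Delta e\|^2 .
$$

The first inner product is at least $-\omega\|\Delta u\|^2$. By A1 and cocoercivity, the second is at least $\|\Delta\eta+\alpha\Delta x\|^2/L-\alpha\|\Delta x\|^2$. Summing gives

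$$
E+\tfrac12X^2+\tfrac12Y^2+W^2/L\le\nu N^2+\Gamma. \tag{S4}
$$

**Step 2: the augmented Lagrangian.** In passing from $\mathcal L_{k-1}$ to $\mathcal L_k$, the $u$-step subtracts at least $(1-\omega)\|\Delta u_k\|^2/2$. The multiplier step adds $\|\Delta v_k\|^2$, and the $x$-step subtracts at least $(1-\alpha)\|\Delta x_k\|^2/2$. Summing and using (S1),

$$
\tfrac12([\Delta u]^2+[\Delta x]^2-\nu N^2)\le Z^2+(X+W+\alpha N)^2+(2\chi+L\chi^2)E+\Gamma. \tag{S5}
$$

**Step 3: infeasibility cannot persist under slow change.** Put $\sigma_k'=\sigma_k-s_k/2$ and $R_k=\Phi(\sigma_k',q_k)-\Phi(\sigma_k',0)$. First change $q_{k-1}$ to $q_k$, and then change $\sigma'_{k-1}$ to $\sigma'_k$. Two uses of (S2) and the subgradient inequality yield

$$
\Delta R_k\ge\langle t_{k-1},\Delta q_k\rangle-\tfrac\chi2\|s_{k-1}\|\,\|\Delta q_k\|-\chi\|q_k\|\,\|\Delta\sigma_k'\| .
$$

By (S1), $\Delta t_k=-q_k+\omega\Delta q_k$. Hence

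$$
\langle t_{k-1},\Delta q_k\rangle=\Delta\langle t_k,q_k\rangle+\|q_k\|^2-\tfrac\omega2\big(\Delta\|q_k\|^2+\|\Delta q_k\|^2\big).
$$

Also, $\Delta\sigma'=\Delta s/2-\Delta\eta+\omega\Pi\Delta u$, so $[\Delta\sigma']\le X/2+W+\nu N$. Finally, (S2) gives $|\langle t_k,q_k\rangle-R_k-B_k|\le\chi\|e_k\|^2/4$. Summing over $k$ and applying the Cauchy–Schwarz inequality,

$$
Z^2\le\omega(E+\tfrac12Y^2)+\tfrac\chi2E+\chi\big\{Z(\tfrac12X+W+\nu N)+\tfrac12SY\big\}+\chi\Gamma. \tag{S6}
$$

**Step 4: combining the inequalities.** We claim that $N^2\le C\Gamma$, with $C$ independent of $j$ and $K$. Suppose not. Inequalities (S3)–(S6) are homogeneous, and they bound all their variables in terms of $N$ and $\Gamma$. Normalizing and passing to a limit, we obtain a solution with $N=1$ and $\Gamma=0$.

For this solution, (S4) gives $(X^2+Y^2)^{1/2}\le\sqrt2\delta$, $W\le\delta$ and $\chi E\le\delta$. Thus $X+W+\alpha\le2.5\delta$. By (S3), $S^2\le1+3\delta$, and the left side of (S5) is at least $1-\sqrt2\delta$. Since $\sqrt2+6.25/12<2$, we get

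$$
Z^2\ge1-4\delta-L\chi^2E. \tag{S7}
$$

Let $c_0=1/\{2(1+L)\}$. Young's inequality and (S4) give

$$
\begin{aligned}
\chi(ZX+SY+2ZW)&\le c_0Z^2+c_0S^2+(1-2c_0)Z^2+\chi^2(1+L)\big(\tfrac12X^2+\tfrac12Y^2+W^2/L\big)\\
&\le(1-c_0)Z^2+c_0S^2+\chi^2\delta^2-(1+L)\chi^2E .
\end{aligned}
$$

In addition, $2\chi\nu Z\le\delta(1+Z^2)$. Doubling (S6) therefore gives

$$
(1+c_0-\delta)Z^2-c_0S^2\le\chi^2\delta^2-(1+L)\chi^2E+2\delta+2\delta^4 .
$$

By (S7), $c_0\le1/2$ and $(1+c_0)L\le1+L$, the left side is at least $1-8.5\delta-(1+L)\chi^2E$. Hence $\chi^2\delta^2>1-11\delta$. This contradicts $\chi\delta<1-11\delta$, and proves the claim. Together with (S3), (S4) and (S6), the claim yields

$$
[e]^2+[\Delta u]^2\le C'\Gamma. \tag{S8}
$$

**Step 5: proof of (a).** Since $U_K\in V$ and $\|U_K-u_K\|\le\chi\|q_K\|$,

$$
\|U_K-x_K\|\le(\chi^2-1)^{1/2}\|q_K\|+\|s_K\|\le\chi\|e_K\| .
$$

The definition of $B_K$ gives $g(U_K)\le g(u_K)+\langle v_K,U_K-u_K\rangle+B_K$. Adding the quadratic upper bound for $f$ at $x_K$,

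$$
\inf F\le F(U_K)\le\mathcal L_K+B_K+\langle s_K,U_K-x_K\rangle+\tfrac L2\|U_K-x_K\|^2\le\mathcal L_K+B_K+(2\chi+L\chi^2)E .
$$

Thus, for $j=1$, $\Gamma$ is bounded in $K$. By (S8), $e_k$ and $\Delta u_k$ are square summable. So is $x^k-u^k=\Delta v_k=-e_{k-1}-\Delta u_k$. The graph of $\partial g$ is closed and $s_k,q_k\to0$, so limit points are stationary.

**Step 6: proof of (b).** We follow the error-bound method of Luo and Tseng (1992). The vectors $u_k,v_k,x_k,e_k$ are continuous piecewise affine functions of $z_k$. The range of $z\mapsto e$ is closed and $e_k\to0$, so its zero set is a nonempty finite union of polyhedra. By Robinson (1981), for large $k$ there is a zero $\bar z_k$ with $\|z_k-\bar z_k\|\le C\|e_k\|$.

Take any $z$ and any zero $\bar z$, and use bars for quantities at $\bar z$. Since $\bar u\in V$,

$$
0\le B\le G(\bar u)-G(u)-\langle w,\bar u-u\rangle\le\langle\bar w-w,\bar u-u\rangle=O(\|z-\bar z\|^2).
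$$

Similarly,

$$
\begin{aligned}
\mathcal L-F(\bar u)={}&\{f(x)-f(\bar u)-\langle\bar\eta,x-\bar u\rangle\}+\{g(u)-g(\bar u)-\langle\bar v,u-\bar u\rangle\}\\
&+\langle\bar v-v,e\rangle+\tfrac12\|e\|^2=O(\|z-\bar z\|^2).
\end{aligned}
$$

Applied to two zeros, this shows that $F(\bar u)$ is constant on each polyhedron, so it takes finitely many values. Since $\bar z_{k+1}-\bar z_k\to0$, the value $F(\bar u_k)$ is eventually a constant $F^*$. Hence $B_k+|\mathcal L_k-F^*|=O(\|e_k\|^2)$.

Letting $K\to\infty$ in (S8) gives $\sum_{k>j}\|e_k\|^2\le C\|e_j\|^2$ for large $j$. These tails therefore decay geometrically. Because $z_{k+1}-z_k=-e_k$, the iterates converge geometrically. ∎

### S3. Proof of Corollary 1

Here $\alpha=0$, $L=\|H\|/n$ and $F\ge0$. In (a), $g$ is separable and PLQ with $\omega=1/\gamma$, so (3.2) and Theorem 1 apply.

In (b), let $P$ be the polyhedral norm. The function $\rho\circ P$ is PLQ. On $[0,\infty)$, $\rho'$ is nonnegative and $1/\gamma$-Lipschitz, while $P$ is convex and $\sqrt p$-Lipschitz. Thus, for $\xi\in\partial P(u)$,

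$$
\rho(P(u'))\ge\rho(P(u))+\rho'(P(u))\langle\xi,u'-u\rangle-\tfrac{p}{2\gamma}\|u'-u\|^2 .
$$

Hence A2 holds with $\omega=p/\gamma$. Changing $\lambda$ from one replaces $G(u)$ by $\lambda^2G(u/\lambda)$, which preserves the constant in (4.1). ∎

### S4. Proof of Theorem 2

Rescale so that $\theta=1$. Iteration (3.1) is then equivalent to

$$
v^k\in\partial g(u^k),\qquad x^k=u^k+\Delta v^k\in V,\qquad \nabla f(x^k)+\Pi(v^k+\Delta u^k)=0 .
$$

Consider a fixed point at which each coordinate is of one of two kinds. Either $u_l=0$ with $v_l$ interior to $\partial g_l(0)$, or $g_l$ is locally quadratic with curvature $-\omega_l$.

Perturb the fixed point by $\epsilon\,\mathrm{Re}\{\mu^k(\hat x,\hat u,\hat v)\}$, and put $\zeta=1-1/\mu$. The first two relations give $\hat v_l+\zeta\hat u_l=\hat x_l/\zeta$ for the first kind. For the second kind, they give

$$
\hat v_l+\zeta\hat u_l=\hat x_l\,\frac{\zeta-\omega_l}{1-\omega_l\zeta}.
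$$

Suppose that the third relation holds for some $\hat x\ne0$ and some nonreal $\zeta$ with $|\zeta|^2=2\,\mathrm{Re}\,\zeta$. Then $|\mu|=1$ and $\mu$ is not real. For small $\epsilon$, we obtain an exact orbit whose residuals do not tend to zero. It remains to find such a solution in each case.

*(a)* Let $\mathcal I$ attain $\chi(V)$, and put $\tau=\chi(V)^{-2}\le\omega$. For $l\notin\mathcal I$, let $g_l(t)=-\tau t^2/2$ on $[-1,1]$, continued linearly. For $l\in\mathcal I$, let $g_l(t)=\Lambda|t|$. Since $\mathcal I$ is a basis, $g\ge0$ on $V$ for large $\Lambda$. The origin is a fixed point.

Let $P_{\mathcal I}$ be the coordinate projection. By the choice of $\mathcal I$, there is $0\ne\hat x\in V$ with $\Pi P_{\mathcal I}\hat x=\tau\hat x$. The third relation becomes

$$
\frac\tau\zeta+(1-\tau)\frac{\zeta-\tau}{1-\tau\zeta}=0,
\qquad\text{that is,}\qquad (1-\tau)\zeta^2-\tau\zeta+\tau=0 .
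$$

The roots are nonreal because $\tau<4/5$. Their product equals their sum, as required.

*(b)* Put $n_2=n-n_1$, $a=4\sin^2\{\pi/(2n_1)\}$ and $\omega=1/\gamma$. The hypothesis is $a/n_2\le\omega\le1/2$. Give weight zero to nonconsecutive pairs among the first $n_1$ subjects, and weight $\lambda$ to all other pairs.

Place the first $n_1$ subjects at $0$ and the rest at $\gamma\lambda/2$. Take zero multipliers within each group, and choose $y$ to make this configuration stationary.

Let $\varphi$ be an eigenvector of the Laplacian of the path on $n_1$ vertices, with eigenvalue $a$. Its entries sum to zero. For the perturbation $\hat\beta=(\varphi,0)$, the $\beta$-step reduces to

$$
h+\frac a\zeta+(n_1-a)\zeta+n_2\frac{\zeta-\omega}{1-\omega\zeta}=0 .
$$

Let $|\zeta|^2=2\,\mathrm{Re}\,\zeta=t\in(0,4)$ and $d_t=1-\omega(1-\omega)t$. Using $\bar\zeta=t-\zeta$ and equating the coefficients of $\zeta$ and $1$, we obtain

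$$
\frac at=n_1-a+\frac{n_2(1-\omega^2)}{d_t},\qquad h=\frac{n_2\omega\{1+(1-\omega)t\}}{d_t}-a .
$$

On $[0,2/3]$, the right side of the first equation is continuous and at least $3n_2/4\ge3a/2$. Hence that equation has a root $t\in(0,2/3]$. There $5/6\le d_t\le1$, so the second equation defines $h\in(0,2n_2\omega]$. ∎

### S5. Proof of Theorem 3

**Step 1: the data.** Choose units in which $\lambda=\gamma=1$, so that $(h_1,h_2,h_3)=c(100,1,100)$. In a coordinate plane, set

$$
\beta_1^*=r(-\cos\phi,0),\qquad\beta_2^*=r(0,\sin\phi),\qquad\beta_3^*=r(\cos\phi,0).
$$

Let $n_{ij}$ be the unit vector along $\beta_i^*-\beta_j^*$. It depends only on $\phi$, and we use the same vector when $r=0$. Define

$$
y_i=\beta_i^*+h_i^{-1}\sum_{j\ne i}\{n_{ij}-(\beta_i^*-\beta_j^*)\}.
$$

For small $\phi,r\ge0$, the point $\beta^*$ is stationary and $\|y_i\|<1/40$.

**Step 2: uniqueness.** Let $\beta$ be stationary, and choose $i$ with $\|\beta_i\|$ largest. Sum the stationarity equations over the subjects located at $\beta_i$, and take the inner product with $\beta_i$. The penalty contributes a nonnegative amount, so $\|\beta_i\|<1/40$.

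All distances are thus in the concave range of the MCP. Put $M=H-D^TD$ and $x=D\beta$. Stationarity reads $M\beta+D^Tw=Hy$, where $w_l$ is a subgradient of the norm at $x_l$. Subtract the equation for $\beta^*$, and take the inner product with $d=\beta-\beta^*$. This gives

$$
0\ge d^TMd+\sum_l(\|x_l\|-\langle n_l,x_l\rangle). \tag{S9}
$$

Since $D^TD\preceq3I$, we also have $d^TMd\ge97(\|d_1\|^2+\|d_3\|^2)-2\|d_2\|^2$.

First let $r=0$, and put $R=\max(\|\beta_1\|,\|\beta_3\|)$. If $\|\beta_2\|>4R$, the two pairs containing subject 2 contribute at least

$$
(2-2\sin\phi)\|\beta_2\|-4R>2\|\beta_2\|^2
$$

to the sum, contradicting (S9). Otherwise, $d^TMd\ge65R^2$, so $\beta=0$.

Now fix a small $\phi>0$ and let $r\downarrow0$. Limits of stationary points are stationary. Hence all stationary points satisfy $\max_l\|x_l\|\le\varrho$, where $\varrho\to0$. Let $T$ project each block $l$ onto the orthogonal complement of $n_l$. Since $Tx=TDd$, (S9) gives

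$$
0\ge d^T\{M+D^TTD/(2\varrho)\}d .
$$

The triangle is nondegenerate, so the kernel of $TD$ consists of its translations and dilations. On that kernel, $\|d_2\|^2\le\|d_1\|^2+\|d_3\|^2$, and so $M$ is positive definite there. The matrix in braces is therefore positive definite for small $\varrho$, which forces $d=0$.

The Hessian at $\beta^*$ dominates the same matrix. By the implicit function theorem and compactness, uniqueness and positive definiteness persist for nearby $y$. The objective is coercive, so the stationary point is its global minimizer. This proves (a).

**Step 3: instability.** Now choose units in which $\theta=\lambda=1$, and let $\omega\le1/2$ be the original value of $1/(\theta\gamma)$. Then $H=c\omega\,\mathrm{diag}(100,1,100)\otimes I_p$ and $\|y_1-y_3\|<0.05/\omega$.

Put $\Sigma=D(H+D^TD)^{-1}D^T$. The state $z=u+v$ evolves by

$$
\mathcal T(z)=v+\Sigma(u-v)+D(H+D^TD)^{-1}Hy .
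$$

Its Jacobian is $J=(I-\Sigma)(I-A)+\Sigma A$, where $A=\partial u/\partial z$.

The fixed point $z^*$ is unique, because the penalty is differentiable at $\beta^*$. There, each block of $A$ has radial eigenvalue $1/(1-\omega)$. Its tangential eigenvalue is $\|u_l\|/\|z_l\|$, which tends to zero with $r$. Thus $J(z^*)$ extends continuously to $(\phi,r)=(0,0)$.

At this limit, take $d=(1,-200,1)$ along the first coordinate axis. Then $Dd$ is radial, and $Hd=\kappa D^TDd$ with $\kappa=100c\omega/201<\omega$. Consequently, $Dd$ is an eigenvector of $J$ with eigenvalue

$$
\frac{(1+\omega)/(1+\kappa)-\omega}{1-\omega}>1 .
$$

Choose $\phi$ small, then $r$ small, and then a small neighborhood of $y$. On this neighborhood, (a) holds and $J(z^*)$ has spectral radius greater than one.

**Step 4: an invariant region.** Let $\ell(z)=(2z_{13}+z_{12}+z_{23})/3$ and $h=100c\omega$. Subtracting the equations for subjects 1 and 3 in the $\beta$-step gives

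$$
(h+3)x_{13}^+=h(y_1-y_3)+3\ell(z)-6\ell(v).
$$

Here $\|v_l\|\le1$, so $\|\ell(v)\|\le4/3$. Also $z^+=x^++v$, so $\ell(z^+)=x_{13}^++\ell(v)$.

Put $R_0=4/3+0.1/\omega$, which exceeds $\|y_1-y_3\|+4/3+4/h$. If $\|\ell(z)\|<R_0$, then

$$
\|\ell(z^+)\|\le\frac{h\|y_1-y_3\|+3R_0+\frac43|h-3|}{h+3}<R_0,\qquad
\|z_{13}^+\|\le\frac{0.1}\omega+\frac{12}h+1<\frac1\omega .
$$

Hence the open set $\Omega=\{z:\|\ell(z)\|<R_0,\ \|z_{13}\|<1/\omega\}$ is forward invariant. Both standard starts give $z^1\in\Omega$.

**Step 5: preimages of null sets are null.** The spheres $\|z_l\|=1$ and $\|z_l\|=1/\omega$ cut $\{\|z_{13}\|<1/\omega\}$ into finitely many connected open regions. The map $\mathcal T$ is analytic on each, and $J$ does not depend on $y$.

Fix one point in each region. At that point, the eigenspace $\ker(I-A)$ consists of the blocks with $\|z_l\|>1/\omega$. Let $V_0$ be the subspace of $V$ that vanishes on those blocks. On the other blocks, put $C=A(I-A)^{-1}$.

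Suppose that $J\xi=0$, and write $a=A\xi$ and $b=\xi-a$. Then $b=\Sigma(b-a)$, so $b\in V_0$. On $V$, we have $\Sigma=(I+c\tilde H)^{-1}$, where $\tilde H$ is positive definite and does not depend on $c$. Hence $\Pi a=-c\tilde Hb$, and

$$
\langle b',(C+c\tilde H)b\rangle=0\qquad\text{for all }b'\in V_0 .
$$

This form is nondegenerate for all but finitely many $c$, and then $b=0$. It follows that $a\in V^\perp$ and $a_{13}=0$. The three blocks of a vector in $V^\perp$ have equal norms, so $a=0$ and $\xi=0$.

Exclude these values of $c$. By analyticity, $\det J\ne0$ almost everywhere on $\Omega$. Thus the preimage in $\Omega$ of a null set is null.

**Step 6: conclusion.** We use the stable-set argument, as in Lee et al. (2019). The orbit is bounded, because $\|\Sigma\|<1$ and $v$ is bounded. If the residuals tend to zero, every limit point is a fixed point, and so $z^k\to z^*$.

Split the space into the unstable subspace of $J(z^*)$ and its invariant complement, with adapted norms. Consider two orbits in a small closed ball around $z^*$. If the unstable component of their difference dominates the other component, it continues to do so and grows geometrically. Therefore, the closed set of points whose orbits remain in the ball meets each translate of the unstable subspace at most once. By Fubini's theorem, it is null.

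By Step 5, the points of $\Omega$ that ever reach this set also form a null set. Finally, $(u^0,v^0)\mapsto z^1$ is an affine surjection, because $I-\Sigma$ is invertible. The preimage of $\Omega$ is the required set of starts. ∎
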